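# The number of arcs needed for nearly optimal synthesis of a communication network under bounded uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the deterministic linear synthesis problem for the Gale model, an optimal distribution of the resource can be placed on a forest. We ask how many arcs must receive resource when there are $l$ scenarios. The efficiency of each arc varies between scenarios by at most a fixed factor $\rho>1$, and the demands and initial capacities do not vary. A forest is then within the factor $\rho$ of the optimum. We prove that any fixed factor $r$ with $1<r<\rho$ requires, in the worst case over simple oriented networks with $n$ nodes, $n\min(n,l)^{1-o(1)}$ arcs. This is almost as many as the exact optimum requires. If arcs can carry flow in both directions, the worst case is $\Theta(n\min(n,\ln 2l))$.

**Key-Words:** supply and demand problem, distribution of resources, undefined factors, spanning forest, sparsification, Behrend construction.

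## 1 Introduction

A basic solution of the classical transportation problem is carried by a spanning tree. Kosorukov [1] uses the same structure in the synthesis problem for the Gale model [2], where a resource is spent on raising the capacities of arcs. His method of generalized potentials passes from tree to tree and finally gives the resource to the arcs of a forest. When the effect of the resource depends on a scenario, he applies decomposition and leaves the shape of the resulting network aside. In this paper we ask how far from a tree that network has to be. Oriented networks are treated first, and then networks in which the flow can return.

If scenarios may switch arcs off, each of them can trivially require arcs of its own. We therefore let the efficiency of an arc vary only by a factor $\rho$, which may be as close to 1 as one likes. The deterministic solution for the lowest efficiencies then loses at most the factor $\rho$. One would expect a few additional arcs per node to recover most of this loss. We show that in an oriented network they may recover no fixed part of it.

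The expectation comes from the theory of process flexibility. There a sparse expander serves demands of bounded variation almost as well as the complete bipartite graph [3]. The closest negative result that we know is due to Goel, Kapralov and Khanna [4]. It concerns subgraphs that approximately preserve the matchings of a bipartite graph, and gives the lower bound $n^{1+\Omega(1/\log\log n)}$ by means of induced matchings of linear size. Our bound is almost quadratic for $l\ge n$, holds up to the exact threshold $\rho$, and needs no such matchings.

Our construction uses the convexity of the Euclidean norm, as in Behrend [5]. It singles out matchings by node potentials, a device with which Yoshida [6] obtained almost quadratic families of matchings for monotonicity testing.

For two-way arcs, random sampling [7] gives $O(n\ln nl)$ arcs, and the sparsification of matrix sums [8] gives $O(nl)$. We improve both to the optimal $O(n\ln 2l)$. The proof adapts the barrier method of [9], in the form developed in [10, 11], to $l$ matrices at once.

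## 2 Problem Formulation

Consider an oriented graph with $n\ge2$ nodes and arc set $\Gamma$, without loops or repeated arcs. As in [1], production is concentrated in a node $0$ with unlimited supply. Every other node $i$ has a demand $d_i\ge0$. The problem is

$$F=\min\sum_{j\in\Gamma}x_j,\tag{1}$$

$$\sum_{j\text{ enters }i}y_j^k-\sum_{j\text{ leaves }i}y_j^k=d_i,\qquad i\ne0,\quad k=1,\dots,l,$$

$$0\le y_j^k\le b_j+a_j^kx_j,\qquad x_j\ge0,\qquad j\in\Gamma,\quad k=1,\dots,l.$$

We assume that it is feasible, that $b_j\ge0$, and that

$$0<a_j\le a_j^k\le\rho a_j$$

for some numbers $a_j$. By Gale's theorem [2], a distribution $x\ge0$ is feasible if and only if, for every scenario $k$ and every node set $U$ not containing $0$,

$$\sum_{j\text{ enters }U}(b_j+a_j^kx_j)\ \ge\ \sum_{i\in U}d_i.\tag{2}$$

*Definition 1.* An arc $j$ is *funded* if $x_j>0$. The *cost* of $x$ is $\sum x_j$. A feasible distribution is *$r$-optimal* if its cost is at most $rF$.

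From now on, numbers $1<r<\rho$ are fixed. Constants may depend on them unless we say otherwise.

*Definition 2.* $A(n,l)$ is the least integer such that every problem (1) with at most $n$ nodes and at most $l$ scenarios has an $r$-optimal distribution with at most $A(n,l)$ funded arcs.

*Theorem 1.* There is a constant $C$ such that, whenever $\mu=\min(n,l)\ge C$,

$$n\mu\exp\left(-C\sqrt{\ln\mu\,\ln\ln\mu}\right)\ \le\ A(n,l)\ \le\ n\mu.\tag{3}$$

The lower bound holds already for acyclic networks with one consumer and $b=0$.

## 3 Problem Solution

We begin with the upper bound.

*Statement 1.*

1) For some optimal distribution, every nonempty node set $W$ spans at most $l(|W|-1)$ funded arcs.
2) For some $\rho$-optimal distribution, the funded arcs form a forest.

To prove item 1), take an optimal solution with the fewest funded arcs, and suppose that $W$ violates the bound. For a funded arc put

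$$\gamma_j^k=\max(0,y_j^k-b_j)/x_j,$$

so that $0\le\gamma_j^k\le a_j^k$. Consider vectors $\xi$ supported on the funded arcs inside $W$. Requiring $(\gamma_j^k\xi_j)_j$ to be a circulation for every $k$ imposes at most $l(|W|-1)$ independent equations. Hence there is such a vector $\xi\ne0$. We may assume $\sum\xi_j\le0$, so $\xi$ has a negative component.

As long as $x+\tau\xi\ge0$, this distribution is feasible, with the flows $\min(y_j^k,b_j)+\gamma_j^k(x_j+\tau\xi_j)$ on the funded arcs. Increasing $\tau$ removes a funded arc without raising the cost, which is a contradiction.

For item 2), consider the deterministic problem with efficiencies $a_j$. Its feasible distributions are feasible for (1). If $x$ is feasible for (1), then $\rho x$ is feasible for the deterministic problem. Applying item 1) with $l=1$ proves Statement 1.

Since $|\Gamma|\le n(n-1)$, the right inequality in (3) follows.

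For the lower bounds, fix an integer $N\ge7$ so large that

$$\eta=1/N\quad\text{satisfies}\quad r':=\rho(1-6\eta)>r.$$

Call $c_j=1/a_j$ the *price* of an arc and $u_j=a_jx_j$ its *nominal capacity*. The cost is then $\sum c_ju_j$. In our examples a scenario is given by a list of *weak* arcs. A weak arc has capacity $b_j+u_j$, and every other arc has capacity $b_j+\rho u_j$.

The main example consists of many parallel paths, and each scenario weakens one arc on every path. Cheap arcs between the paths let the flow avoid the weak arcs, but each cheap arc does so in at most one scenario.

Take integers $D\ge1$ and $g\ge2$, and put

$$V=\{0,\dots,g-1\}^D,\quad \Delta=g^D,\quad q=NDg,\quad H=2ND^2g^2,\quad L=2NH.$$

*Definition 3.* The *block* is the following network with source $0$, one consumer $*$ of demand 1, and $b=0$.

For each pair $P=(i,z)$ with $1\le i\le N$ and $z\in\{1,\dots,q\}^D$, it contains a *trunk*

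$$0\to P_1^-\to P_1^+\to P_2^-\to\dots\to P_L^-\to P_L^+\to *.$$

The arc $P_\theta^-\to P_\theta^+$ is the *gate* at position $\theta$ and has price 1. The remaining arcs of the trunk are *links* and have price $\eta$.

For $w\in V$ write $P+w=(i+1,z+w)$, and let $|w|$ be the Euclidean norm. Whenever both ends exist, the block contains the *switch*

$$P_\theta^-\to(P+w)^+_{\theta-|w|^2},\tag{4}$$

of price $\eta/\Delta$.

There is one scenario for each $v\in V$ and each integer $\sigma$ with $H<\sigma\le L-H$. On the trunk $P=(i,z)$, it makes weak the gate at position

$$h(P)=\sigma+i|v|^2-2\langle v,z\rangle.$$

Both $i|v|^2$ and $2\langle v,z\rangle$ lie in $[0,H]$, so $1\le h(P)\le L$. The block has $K=Nq^D$ trunks, $n_0=2KL+2$ nodes and $(1-\eta)\Delta L$ scenarios. It is acyclic because every switch increases $i$.

For a given scenario, let $U$ consist of all nodes that lie after the weak gate of their trunk, including $*$. Call a switch *active* if it enters $U$. The arcs entering $U$ are exactly the weak gates and the active switches.

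*Statement 2.* The switch (4) is active in the scenario $(v,\sigma)$ if and only if $w=v$ and $\theta=h(P)$. In particular, each switch is active in at most one scenario.

Indeed, the definition of $h$ gives

$$h(P+w)+|w|^2=h(P)+|v-w|^2.\tag{5}$$

The switch enters $U$ exactly when $\theta\le h(P)$ and $\theta-|w|^2\ge h(P+w)$. By (5), this means

$$h(P)+|v-w|^2\le\theta\le h(P).$$

The equality $w=v$ determines $v$, and then $\theta=h(P)$ determines $\sigma$. This proves Statement 2.

*Statement 3.* The block has a feasible distribution of cost at most $(1-\eta)L/r'$.

For the proof, give every arc the same nominal capacity $u$, and fix a scenario $(v,\sigma)$. The number of trunks $P$ for which $P+v$ is also a trunk is at least

$$(N-1)q^D(1-Dg/q)=(1-\eta)^2K.$$

For each such $P$, follow $P$ up to its weak gate and take the active switch. By (5), this switch exists and arrives just after the weak gate of $P+v$. Continue along $P+v$ to $*$.

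These paths have no common arcs and contain no weak arc, so each carries $\rho u$. Thus $u=1/(\rho(1-\eta)^2K)$ is feasible.

The sum of all prices is at most

$$KL+\eta K(L+1)+\eta KL\le(1+3\eta)KL.$$

Hence the cost is at most $(1+3\eta)L/(\rho(1-\eta)^2)$. Statement 3 now follows from

$$\frac{(1-\eta)^3}{1+3\eta}\ge(1-3\eta)^2\ge1-6\eta.$$

*Statement 4.* Put $t=\eta\Delta/(2\rho)$. A feasible distribution for the block with at most $t^2/2$ funded switches costs at least $(1-\eta)L$.

A funded switch may have arbitrarily large capacity, so the proof uses cuts that avoid all funded switches.

The funded switches, taken without orientation, form a simple graph. A nonempty simple graph with all degrees greater than $t$ has more than $t^2/2$ edges. We can therefore repeatedly delete a node of degree at most $t$ and assign its remaining switches to it. Every funded switch is then assigned to one of its ends, and every node receives at most $t$ switches.

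Fix a scenario and change its set $U$ as follows, for each funded active switch:

- if the switch is assigned to its tail, put the tail into $U$;
- if it is assigned to its head, remove the head from $U$.

None of these switches enters the new set $U'$. An arc that enters $U'$ but not $U$ must enter an added node or leave a removed node. An added node has the form $P_\theta^-$, and the only arc entering it is a link. A removed node has the form $P_\theta^+$, and the only arc leaving it is a link. So each funded active switch is replaced by at most one link, and (2) for $U'$ gives

$$1\le\sum_{\text{weak gates}}u_j+\rho\sum_{\text{replacing links}}u_j.\tag{6}$$

Add (6) over all scenarios. A gate is weak for at most one $\sigma$ for each $v$, so it occurs at most $\Delta$ times. A link can replace only switches assigned to its two ends. By Statement 2, it occurs at most $2t$ times. Therefore

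$$(1-\eta)\Delta L\le\Delta\sum_{\text{gates}}u_j+2\rho t\sum_{\text{links}}u_j\le\Delta\sum_{j\in\Gamma}c_ju_j,$$

which is Statement 4.

We can now finish the proof of Theorem 1. We have

$$n_0\le3KL=Eg^{D+2},\qquad\text{where } E=12N^3D^2(ND)^D.$$

Put $\lambda=\sqrt{\ln\mu\,\ln\ln\mu}$ and choose

$$D=\left\lceil\sqrt{\ln\mu/\ln\ln\mu}\,\right\rceil,\qquad g=\left\lfloor(\mu/E)^{1/(D+2)}\right\rfloor.$$

Then $\ln E=O(\lambda)$, and $g\ge2$ for large $\mu$. The block has $n_0\le\mu$ nodes and at most $\Delta L\le n_0\le l$ scenarios. Moreover,

$$\Delta=g^D\ge2^{-D}E^{-1}\mu^{1-2/D}=\mu e^{-O(\lambda)}.$$

Join $J=\lfloor n/n_0\rfloor$ copies of the block in series. Only the last terminal keeps its demand, and each scenario acts on all copies at once. By Statement 3, $F\le J(1-\eta)L/r'$.

A feasible distribution is feasible in each copy. If it is $r$-optimal, at most $Jr/r'$ copies cost $(1-\eta)L$ or more. By Statement 4, each remaining copy has more than $t^2/2$ funded switches. The number of funded arcs is thus at least

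$$(1-r/r')Jt^2/2=\Omega(n\Delta^2/\mu)\ge n\mu e^{-O(\lambda)}.$$

This establishes Theorem 1.

At the two ends of the range of $l$, simpler examples remove the factor $\mu^{o(1)}$. Both have many consumers, and the second has $b\ne0$. The first uses a graph on words that is a known source of induced matchings; see [12, Section 3].

*Theorem 2.*

1) If $n\ge2^l$, then $A(n,l)=\Theta(nl)$.
2) If $l\ge n^2$ and $r<(1+\rho)/2$, then $A(n,l)=\Theta(n^2)$.

Only the lower bounds need proof. A star with $b=0$ and positive demands requires $n-1$ arcs. We may therefore assume $l\ge N$ in item 1), and $n$ large in item 2).

For item 1), put $D=\lfloor l/N\rfloor$. For each word in $\{1,\dots,N\}^D$, take one producer and one consumer of demand 1. Join $0$ to each producer by a production arc of price 1. Join a producer to a consumer if their words differ in at most one place. Let $b=0$.

Since $2N^D+1\le2^l\le n$, at least one such network fits. Take as many copies as fit, with a common node $0$. They have $Q\ge(n-1)/4$ consumers in all. Give the arcs into consumers positive prices with sum $\eta Q/\rho$. The scenario $(i,s)$ makes weak the production arcs of the words whose $i$-th letter is $s$. There are $ND\le l$ scenarios.

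In this scenario, among $N$ words that differ only in place $i$, the $N-1$ unaffected producers can serve all $N$ consumers. It suffices to put $u_j=1/(\rho(1-\eta))$ on production arcs and $u_j=1$ elsewhere. Hence

$$F\le\frac Q\rho\left(\frac1{1-\eta}+\eta\right)\le\frac Q{r'}.$$

Suppose that an $r$-optimal distribution funds $m$ arcs. In the scenario $(i,s)$, let $U$ consist of the producers with $i$-th letter $s$, together with those consumers with $i$-th letter $s$ that have no funded entering arc changing this letter. The only funded arcs entering $U$ are weak production arcs. Adding (2) over all scenarios gives

$$DQ-m\le D\sum_{\text{production arcs}}u_j\le DQr/r'.$$

Thus $m=\Omega(nl)$.

For item 2), put $m=\lfloor(n-2)/3\rfloor$. Take nodes $0$, $o$ and $e_i,f_i,f_i'$ for $1\le i\le m$. The nodes $f_i$ and $f_i'$ have demand 1. The arcs are as follows.

| Arcs | $b_j$ | Price |
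|---|---|---|
| old: $0\to e_i$, $o\to f_i$ | $1$ | $\rho m$ |
| old: $0\to o$ | $1-1/\rho$ | $\rho m$ |
| main: $e_i\to f_i$, $0\to f_i'$ | $0$ | $1$ |
| cross: $e_i\to f_s'$ | $0$ | $m^{-2}$ |

The scenario $(i,s)$ makes $e_i\to f_i$ and $0\to f_s'$ weak. Put $u_j=1/\rho$ on main arcs and $u_j=1$ on cross arcs. This is feasible: the shortage at $f_i$ is covered through $o$, and the shortage at $f_s'$ is covered from $e_i$. So $F\le2m/\rho+1$.

Suppose that a feasible distribution does not fund $e_i\to f_s'$. Apply (2) in the scenario $(i,s)$ to the set formed by $o,f_1,\dots,f_m,f_s'$ and all nodes $e_{i'}$ with $i'\ne i$. Its demand is $m+1$, and its initial entering capacity is $m-1/\rho$. Hence

$$u(e_i\to f_i)+u(0\to f_s')+\rho\sum_{\text{old arcs}}u_j\ge1+1/\rho.$$

The left sides, added over all pairs $(i,s)$, are at most $m$ times the cost. An $r$-optimal distribution therefore leaves at most $2rm^2/(1+\rho)+rm$ of the $m^2$ cross arcs unfunded. Since $2r<1+\rho$, Theorem 2 follows.

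## 4 The problem with two-way arcs and return routes

Now let the graph be simple and undirected, and let every arc carry flow in either direction up to its capacity. Criterion (2) remains true, with the sum taken over all arcs that have exactly one end in $U$. Let $B(n,l)$ be the analogue of $A(n,l)$.

*Theorem 3.* For $0<\varepsilon\le1$, every two-way problem has a $(1+\varepsilon)$-optimal distribution with $O(\rho\varepsilon^{-2}n\ln2l)$ funded arcs, where the constant is absolute. For fixed $1<r<\rho$,

$$B(n,l)=\Theta\bigl(n\min(n,\ln2l)\bigr).$$

We need two statements about symmetric matrices. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The first statement is a variant of an estimate from [10]; see also [11, Lemma 3.4].

*Statement 5.* Let $M$ be positive definite, $p\ge1$ and $0<\zeta\le1/4$. Suppose that $0\preceq X\preceq(\zeta/p)M$ and $0\preceq Y\preceq(\zeta/p)M$. Then $M+X-Y$ is positive definite, and

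$$\operatorname{tr}(M+X-Y)^{-p}\le\operatorname{tr}M^{-p}-p(1-6\zeta)\operatorname{tr}(M^{-p-1}X)+p(1+6\zeta)\operatorname{tr}(M^{-p-1}Y).$$

For the proof, put $\hat X=M^{-1/2}XM^{-1/2}$, $\hat Y=M^{-1/2}YM^{-1/2}$ and $Z=\hat X-\hat Y$. Then $\|Z\|\le\zeta/p$, which gives positive definiteness.

The Lieb–Thirring inequality [13, Section IX.2] states that

$$\operatorname{tr}(G_1G_2G_1)^p\le\operatorname{tr}(G_1^pG_2^pG_1^p)$$

for positive definite $G_1,G_2$ and $p\ge1$. With $G_1=M^{-1/2}$ and $G_2=(I+Z)^{-1}$, it gives

$$\operatorname{tr}(M+X-Y)^{-p}\le\operatorname{tr}\bigl(M^{-p}(I+Z)^{-p}\bigr).$$

By Taylor's formula, $(1+z)^{-p}\le1-pz+3p^2z^2$ for $|z|\le1/(4p)$. Also,

$$Z^2\preceq2\hat X^2+2\hat Y^2\preceq(2\zeta/p)(\hat X+\hat Y).$$

Consequently $(I+Z)^{-p}\preceq I-p(1-6\zeta)\hat X+p(1+6\zeta)\hat Y$, and Statement 5 follows.

*Statement 6.* Let nonzero vectors $v_j\in\mathbb R^\nu$ satisfy $\sum_jv_jv_j^T=I$. Let $W_j^k=\alpha_j^kv_jv_j^T$, where $1\le\alpha_j^k\le\rho$ and $1\le k\le l$. Let $x_j\ge0$ and $0<\varepsilon\le1$. Then there is a vector $\omega\ge0$ with $O(\rho\varepsilon^{-2}\nu\ln2l)$ nonzero components, the constant being absolute, such that

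$$\sum_j\omega_jW_j^k\succeq\sum_jW_j^k\quad\text{for all }k,\qquad\sum_j\omega_jx_j\le(1+\varepsilon)\sum_jx_j.$$

We construct $\omega$ in steps. Put $W^k=\sum_jW_j^k\succeq I$ and

$$p=\lceil\ln2l\rceil,\quad\zeta=\frac\varepsilon{20},\quad R=e\rho\nu,\quad\delta=\frac\zeta{pR},\quad\delta'=\frac{1-6\zeta}{1+6\zeta}\,\delta.$$

After $T$ steps, $\omega$ will have at most $2T$ nonzero components, the matrices

$$M_k=I+\sum_j\omega_jW_j^k-T\delta'W^k$$

will be positive definite, and the following inequalities will hold:

$$\Phi:=\sum_k\operatorname{tr}M_k^{-p}\le l\nu,\qquad\sum_j\omega_jx_j\le T\delta\sum_jx_j.\tag{7}$$

For $T=0$ take $\omega=0$.

To make a step, we need one estimate that serves all scenarios. Jensen's inequality gives

$$\max_kv_j^TM_k^{-1}v_j\le|v_j|^{2-2/p}\Bigl(\sum_kv_j^TM_k^{-p}v_j\Bigr)^{1/p}.$$

Add over $j$ and apply Hölder's inequality:

$$\sum_j\max_kv_j^TM_k^{-1}v_j\le\nu^{1-1/p}\Phi^{1/p}\le\nu l^{1/p}\le e\nu.$$

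We can therefore choose numbers $R_j\ge\rho\max_kv_j^TM_k^{-1}v_j$ with sum $R$. Then $W_j^k\preceq R_jM_k$. With $t_j=\zeta/(pR_j)$, we obtain

$$t_jW_j^k\preceq(\zeta/p)M_k,\qquad\delta'W^k\preceq(\zeta/p)M_k.$$

Let $\Phi_j$ be the value of $\Phi$ after the trial step that increases $\omega_j$ by $t_j$ and $T$ by 1. The probabilities $\pi_j=R_j/R$ satisfy $\pi_jt_j=\delta$. Apply Statement 5 and average over $j$. The two correction terms cancel by the choice of $\delta'$, so

$$\sum_j\pi_j\Phi_j\le\Phi,\qquad\sum_j\pi_jt_jx_j=\delta\sum_jx_j.$$

Minimize $\sum_j\pi_j\Phi_j$ over all probability vectors satisfying the second relation. This linear program has two equations, so it has an optimal solution $\pi'$ with at most two nonzero components. Increase each $\omega_j$ by $\pi_j't_j$, and increase $T$ by 1.

The new matrices $M_k$ are the $\pi'$-averages of the trial matrices. Since $\operatorname{tr}M^{-p}$ is convex on positive definite matrices, (7) is preserved.

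Stop at $T=\lceil1/(\zeta\delta')\rceil=O(\rho\varepsilon^{-2}\nu p)$. Then

$$\sum_j\omega_jW_j^k\succeq T\delta'W^k-I\succeq(1-\zeta)T\delta'W^k.$$

Divide $\omega$ by $(1-\zeta)T\delta'$. The factor in front of $\sum x_j$ in (7) becomes

$$\frac{\delta}{(1-\zeta)\delta'}\le\frac{1+6\zeta}{1-7\zeta}\le1+\varepsilon.$$

This proves Statement 6.

We turn to Theorem 3. Let $x$ be optimal. The case $x=0$ is trivial. Otherwise, let $\partial_j$ be the signed incidence vector of arc $j$, and put

$$\Lambda=\sum_ja_jx_j\partial_j\partial_j^T.$$

Apply Statement 6 to the funded arcs, working in the range of $\Lambda$, with

$$v_j=\sqrt{a_jx_j}\,\Lambda^{-1/2}\partial_j,\qquad\alpha_j^k=a_j^k/a_j.$$

For every $k$ we get

$$\sum_ja_j^k\omega_jx_j\partial_j\partial_j^T\succeq\sum_ja_j^kx_j\partial_j\partial_j^T.$$

Evaluating both quadratic forms at the indicator of $U$ shows that the distribution $(\omega_jx_j)$ satisfies (2). Together with $|\Gamma|<n^2$, this gives the upper bounds.

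For the lower bound, keep $N$, $\eta$ and $r'$ from Section 3, and put

$$t=\left\lfloor\min\left(\frac{\ln l}{\ln(eN)},\ \frac n{3N}\right)\right\rfloor.$$

If $t=0$, the star suffices. Otherwise join $Nt$ producers to node $0$ by arcs with $b_j=n$. The remaining $Q\ge n/3$ nodes have demand 1. Join each of them to all producers by arcs with $b_j=0$. All prices are 1.

A scenario chooses $t$ producers and makes their arcs to consumers weak. There are $\binom{Nt}t\le(eN)^t\le l$ scenarios. The nominal capacity $1/(\rho(N-1)t)$ on all consumer arcs is feasible, so

$$F\le\frac Q{\rho(1-\eta)}\le\frac Q{r'}.$$

If a consumer has at most $t$ funded arcs, all of them are weak in some scenario, and their cost is at least 1. An $r$-optimal distribution has at most $Qr/r'$ such consumers. It therefore funds at least $(1-r/r')Qt$ arcs, and Theorem 3 is established.

Finally we return to oriented networks. There the number of arcs is governed by the price of sending the flow back.

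*Definition 4.* An oriented network has *return ratio at most $\beta$* if every arc $j$ lies on an oriented cycle of total price at most $\beta c_j$.

*Theorem 4.* Every problem (1) with return ratio at most $\beta$ has an $r$-optimal distribution with $O(\beta n\ln nl)$ funded arcs. Within this class, the lower bound in (3) holds with $\mu=\min(n,l,\beta)\ge C$.

For the lower bound, add to each block an arc of price 1 from its terminal to its source. These arcs enter none of the sets used in Statement 4. Every arc now lies on a cycle with at most one switch and with price at most $6L$. The least price is $\eta/\Delta$, so the return ratio is at most $6N\Delta L\le n_0\le\mu$. The proof of Theorem 1 applies unchanged.

For the upper bound, we balance an optimal distribution and then sample it by the method of [14], as is done for balanced oriented graphs in [15]. Choose $0<\zeta<1/5$ with $(1+\zeta)^2\le r(1-5\zeta)$.

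Let $u$ be the optimal nominal capacities. Sending $u_j$ around the cycle of each arc $j$ gives a circulation $z\ge u$ of cost at most $\beta F$. The vector $w=u+(\zeta/\beta)z$ is feasible, costs at most $(1+\zeta)F$, and satisfies $(\zeta/\beta)z\le w\le2z$. Hence, for every $U$,

$$\sum_{j\text{ enters or leaves }U}w_j\le\frac{4\beta}\zeta\sum_{j\text{ enters }U}w_j.\tag{8}$$

Regard the arcs with $w_j>0$ as a weighted undirected graph. A *$\tau$-component* is a maximal node set inducing a subgraph whose cuts all have weight at least $\tau$. Let $\kappa_j$ be the largest $\tau$ for which arc $j$ lies inside a $\tau$-component. We use the following facts from [14]:

- $\sum_jw_j/\kappa_j\le n-1$.
- Over all $\tau>0$, there are fewer than $n$ distinct components with at least two nodes.
- Inside each component, with the weights $w_j/\kappa_j$, every cut has weight at least 1. For each integer $s\ge1$, at most $n^{2s}$ cuts have weight at most $s$.

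Put $T=C_1\beta\ln nl$ and $p_j=\min(1,Tw_j/\kappa_j)$. Independently for each arc, let $\hat w_j=w_j/p_j$ with probability $p_j$, and $\hat w_j=0$ otherwise. Write $\alpha_j^k=a_j^k/a_j$.

Fix a scenario $k$, a component, and a cut of this component. Let $s$ be the weight of the cut under $w_j/\kappa_j$. Let $Y$ be the sum of $\alpha_j^k\hat w_j/\kappa_j$ over the arcs crossing it in one chosen direction, and let $y$ be the mean of $Y$. Every nonconstant term lies in $[0,\rho/T]$. For $y>0$, Chernoff's inequality gives

$$\Pr\left[Y<(1-\zeta)y-\frac{\zeta^2s}\beta\right]\le\exp\left(-\frac{T(\zeta y+\zeta^2s/\beta)^2}{2\rho y}\right)\le\exp\left(-\frac{2\zeta^3Ts}{\rho\beta}\right).$$

For $y=0$ the event is impossible. By the facts above, a large constant $C_1$ makes the total probability of all these events at most $\zeta/8$.

By Markov's inequality, more than $8Tn/\zeta$ arcs survive with probability at most $\zeta/8$. By the same inequality, the cost is at most $(1+\zeta)^2F$ with probability at least $\zeta/2$. So some outcome has this cost, has at most $8Tn/\zeta$ arcs, and avoids all the events above. Fix such an outcome.

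For a node set $U$, add the inequalities for $Y$ over the $\tau$-components and integrate over $\tau>0$. Arc $j$ takes part exactly when $\tau\le\kappa_j$. Using (8), we obtain

$$\sum_{j\text{ enters }U}\alpha_j^k\hat w_j\ge(1-5\zeta)\sum_{j\text{ enters }U}\alpha_j^kw_j.$$

Thus the nominal capacities $\hat w/(1-5\zeta)$ are feasible and cost at most $rF$. This proves Theorem 4.

## 5 Conclusion

When only the efficiencies are uncertain, and they vary by at most a factor $\rho$, the deterministic forest is within the factor $\rho$ of the optimum. For oriented networks this is a sharp threshold. Any fixed improvement requires $n\min(n,l)^{1-o(1)}$ funded arcs in the worst case, even with a single consumer, while $n\min(n,l)$ arcs always suffice for the exact optimum.

The cause is the high price of reversing the flow. With return ratio $\beta$, $O(\beta n\ln nl)$ arcs suffice. With two-way arcs, the exact order is $n\min(n,\ln2l)$.

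Outside the two ranges of Theorem 2, our bounds for $A(n,l)$ differ by the factor $\min(n,l)^{o(1)}$. We have not determined whether this factor can be removed.
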